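# NONPARAMETRIC STRONG HYPER MARKOV LAWS ON DECOMPOSABLE GRAPHS

Claude

*Autonomous unpublished manuscript*

This paper asks whether a strong hyper Markov law can be *nonparametric*, in the sense of having full weak support on every clique. The variables take values in compact metric spaces and their log odds ratios are continuous. No smoothness is assumed of the margins or of the law.

For two dependent variables we determine all such laws. If distinct values of each variable give distinct conditional distributions for the other, both margins must be Dirichlet processes of the same mass, while the odds ratio may have any law. No law on positive continuous densities over the unit square qualifies.

On a decomposable graph, such a law exists if and only if every variable that lies in a triangle is finite-valued. On forests the construction gives a conjugate family whose Bayes factors are products over edges.

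*Key words and phrases.* Bayesian nonparametrics, decomposable graphs, Dirichlet process, hyper Markov law, iterative proportional fitting, odds ratio, parameter independence.

## 1. Introduction.

The strong hyper Markov laws of Dawid and Lauritzen (1993), cited below as DL, allow Bayesian analysis of a graphical model to proceed one clique at a time. For a single edge, the requirement is that the distribution of each variable be independent, a priori, of the conditional distribution of the other given it. The examples in DL are parametric, as are later ones [Massam, Liu and Dobra (2009) and Danielewska, Kołodziejek, Wesołowski and Zeng (2023)]. We ask whether the property can be combined with the large support that Ferguson (1973) required of a nonparametric prior.

A two-way table suggests where to look. Write its probabilities as

$$\theta_{ij}=e^{\lambda_{ij}}a_ib_j/Z,\qquad Z=\sum_{ij}e^{\lambda_{ij}}a_ib_j,\tag{1}$$

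where the $\lambda_{ij}$ are log odds ratios and $a,b$ are probability vectors. Suppose $\theta$ is Dirichlet with total mass $c$. Given $\lambda$, the law of $(a,b)$ is then a product of two Dirichlet laws of mass $c$, reweighted by $Z^{-c}$. This description survives when $a$ and $b$ become Dirichlet processes and $\lambda$ becomes a continuous function. It yields a strong hyper Markov law under which the margins are discrete but the conditional distributions vary continuously.

Our first main result, Theorem 4.1, is a converse: the two independences force the Dirichlet process on whatever part of each variable interacts with the other. Our second, Theorem 5.3, shows that there is no counterpart for three mutually adjacent variables unless all are finite-valued. For variables ranging over an interval, the graphs that carry such laws are exactly the forests.

The closest earlier work concerns finite tables. Geiger and Heckerman (1997) characterized the Dirichlet law using an additional assumption of local independence; see also Massam and Wesołowski (2016). Without that assumption, laws with a positive density were described by Geiger and Heckerman for $2\times2$ tables and by Rusakov and Geiger (2001) more generally. Byrne and Dawid (2014) observed that the law of the odds ratio can be changed at will, an idea we use throughout. In infinite dimensions there is no natural prior density for which to solve a functional equation, and we use a spectral argument instead. On general spaces, Asci, Nappo and Piccioni (2006) and Heinz (2009) studied hyper Dirichlet processes, which place a Dirichlet process on each clique. When the base measure has atomless margins, each variable in a clique then determines the others. Such distributions have no finite odds ratios and lie outside our class.

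Section 2 describes the distributions considered, and Section 3 constructs the laws. Sections 4 and 5 contain the main theorems, and Section 6 treats inference. The spectral argument is given in the Appendix.

## 2. Regular distributions.

**2.1. *Definition and basic properties.*** Let $\mathscr G$ be a decomposable graph with vertex set $V$. Each sample space $\mathscr X_v$ is a compact metric space with at least two points. We write $\mathscr P(\mathscr X)$ for the probability measures on $\mathscr X$ with the weak topology, and $C(\mathscr X)$ for the continuous functions with the uniform norm. We put

$$\mu(f)=\int f\,d\mu,\qquad \mu^f=e^f\mu/\mu(e^f).$$

We need two results from DL. By their Theorem 3.9, clique laws that agree on intersections are the marginals of exactly one hyper Markov law. By their Proposition 3.16, this law is strong if and only if

$$\theta_A\perp\!\!\!\perp\theta_{K\setminus A\mid A}\quad\text{for every clique }K\text{ and every }A\subseteq K.\tag{2}$$

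DEFINITION 2.1. A distribution is *regular* if it has the form $\theta=e^\varphi\bigotimes_v a_v$, where $\varphi$ is continuous and each $a_v$ has support $\mathscr X_v$. A law is *regular* if it is concentrated on regular distributions. It is *full* if, for every clique $K$, the law of $\theta_K$ has support $\mathscr P(\mathscr X_K)$.

The $a_v$ may be discrete or continuous, and may vary with $\theta$. We can always take $a_v=\theta_v$. Then $\varphi$ is unique, and is a Borel function of $\theta$ by the Lusin–Souslin theorem. Marginals of regular distributions are regular. Their conditional distributions have unique continuous versions, which we always use.

**2.2. *Two variables.*** Let $\theta$ be regular on $\mathscr X\times\mathscr Y$, with margins $\mu$ and $\nu$. Fix $x_0,y_0$ and put

$$\Delta\varphi(x,y)=\varphi(x,y)-\varphi(x,y_0)-\varphi(x_0,y)+\varphi(x_0,y_0).$$

We call $\lambda=\Delta\varphi$ the *interaction* of $\theta$. As in (1), there are unique probability measures $a,b$ with

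$$\theta=Z^{-1}e^\lambda\,a\otimes b,\qquad Z=(a\otimes b)(e^\lambda).\tag{3}$$

The conditional distributions are $Q_b(x,\cdot)=b^{\lambda(x,\cdot)}$ and $R_a(y,\cdot)=a^{\lambda(\cdot,y)}$. With $u_b(x)=\log b(e^{\lambda(x,\cdot)})$ and $v_a(y)=\log a(e^{\lambda(\cdot,y)})$, we have

$$\mu=a^{u_b}=\nu R_a,\qquad \nu=b^{v_a}=\mu Q_b.\tag{4}$$

These formulae make sense for all probability measures $a,b$. Putting $\tau=1-e^{-2\|\lambda\|}<1$, we also have

$$Q_b(x,\cdot)\ge(1-\tau)b,\qquad R_a(y,\cdot)\ge(1-\tau)a.\tag{5}$$

Knowing $\theta_{Y|X}$ is equivalent to knowing $(\lambda,b)$, and knowing $\theta_{X|Y}$ to knowing $(\lambda,a)$. Let $M$ and $N$ be the laws of $\mu$ and $\nu$. A regular law is therefore strong hyper Markov if and only if, conditionally on almost every $\lambda$,

$$\mu\sim M,\qquad\nu\sim N,\qquad\mu\perp\!\!\!\perp b,\qquad\nu\perp\!\!\!\perp a.\tag{6}$$

The next lemma rests on the known contraction property of iterative proportional fitting [Franklin and Lorenz (1989)]. Its first part is also known [Osius (2004)].

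LEMMA 2.2. *Fix $\lambda$.*

(i) *Any two margins with supports $\mathscr X$ and $\mathscr Y$ belong to exactly one regular distribution with interaction $\lambda$.*

(ii) *Given $M$ and $N$, at most one regular law with interaction $\lambda$ satisfies* (6).

PROOF. Put $F_\mu(u)=v_{\mu^{-u}}$ and $G_\nu(v)=u_{\nu^{-v}}$, acting on continuous functions modulo constants. The derivative of $F_\mu$ in direction $h$ is $-R_ah$, where $a=\mu^{-u}$. By (5), $F_\mu$ contracts the oscillation norm by the factor $\tau$, and so does $G_\nu$. By (4), the distributions in (i) correspond to the fixed points of $G_\nu\circ F_\mu$, of which there is exactly one.

For (ii), we have $v_a=F_\mu(u_b)$ and $u_b=G_\nu(v_a)$. Under (6), the law of $u_b$ is thus invariant for the random contraction $G_\nu\circ F_\mu$, with $\mu$ and $\nu$ drawn afresh and independently from $M$ and $N$. Running two copies with the same draws shows that the invariant law is unique. It determines the law of $a=\mu^{-u_b}$, hence that of $(\nu,a)$, and hence that of $\theta$. □

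Let $\mathscr A_\lambda$ consist of the $f\in C(\mathscr X)$ such that $f(x)=f(x')$ whenever $\lambda(x,\cdot)=\lambda(x',\cdot)$. The latter equality says that $x$ and $x'$ give the same conditional distribution for $Y$. By the Stone–Weierstrass theorem, products of the functions $e^{\lambda(\cdot,y)}$ span a dense subspace of $\mathscr A_\lambda$. Define $\mathscr B_\lambda\subseteq C(\mathscr Y)$ symmetrically.

## 3. Conjugate directions.

**3.1. *Definition and basic properties.*** Let $\mu$ have law $M$ and mean $m$. A *test function* has the form $\Phi(\mu)=F(\mu(h_1),\dots,\mu(h_k))$, with $F$ smooth and the $h_i$ continuous. Let $D_f\Phi(\mu)$ be the derivative of $\Phi(\mu^{sf})$ at $s=0$. Thus $D_f\,\mu(h)=\operatorname{Cov}_\mu(f,h)$.

DEFINITION 3.1. A continuous function $P$ on $\mathscr P(\mathscr X)$ is a *score* for $M$ in the direction $f\in C(\mathscr X)$ if

$$\mathbf E\,D_f\Phi(\mu)=\operatorname{Cov}\{\Phi(\mu),P(\mu)\}\tag{7}$$

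for all test functions $\Phi$. We write $f\in L_c(M)$, and call $f$ a *conjugate direction*, if $c\,\mu(f)$ is such a score.

By polynomial approximation of $F$ and its gradient, it suffices to check (7) for products $\mu(h_1)\cdots\mu(h_n)$. The relation is linear in $(f,P)$, ignores additive constants and passes to uniform limits. In particular, $L_c(M)$ is a closed subspace.

The next two lemmas adapt familiar facts: linear prediction under conjugate priors [Diaconis and Ylvisaker (1979)], and quasi-invariance of the Dirichlet process [Tsilevich, Vershik and Yor (2001) and Handa (2002)].

LEMMA 3.2. *Let $X^1,X^2,\dots$ be a sample from $\mu$. Then $f\in L_c(M)$ if and only if, for all $n$,*

$$(c+n)\,\mathbf E\{f(X^{n+1})\mid X^1,\dots,X^n\}=c\,m(f)+\sum_{i\le n}f(X^i).\tag{8}$$

PROOF. Take $\Phi=\prod_{i\le n}\mu(h_i)$ and $H=\prod_{i\le n}h_i(X^i)$. The two sides of (7) are then $\mathbf E[H\{\sum_i f(X^i)-nf(X^{n+1})\}]$ and $c\,\mathbf E[H\{f(X^{n+1})-m(f)\}]$. □

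For $c>0$, (8) holds for every continuous $f$ exactly when $M$ is the Dirichlet process law $\mathscr D(cm)$ [Blackwell and MacQueen (1973)]. Likewise, if $\mathscr A_\lambda\subseteq L_c(M)$, the image of $\mu$ under $x\mapsto\lambda(x,\cdot)$ is a Dirichlet process of mass $c$.

LEMMA 3.3. *If $c>0$ and $f\in L_c(M)$, then for bounded measurable $\Phi$,*

$$\mathbf E\{\Phi(\mu^f)\,\mu(e^f)^{-c}\}=e^{-c\,m(f)}\,\mathbf E\,\Phi(\mu).\tag{9}$$

*In particular, for every Borel set $\Gamma$,*

$$\Pr(\mu^f\in\Gamma)\le e^{2c\|f\|}\Pr(\mu\in\Gamma).\tag{10}$$

PROOF. It suffices to treat a test function $\Phi$. Then $\Phi_s(\mu)=\Phi(\mu^{sf})\mu(e^{sf})^{-c}$ is also a test function, and $D_f\Phi_s=\partial_s\Phi_s+c\,\mu(f)\Phi_s$. So (7) gives $\partial_s\mathbf E\Phi_s=-c\,m(f)\,\mathbf E\Phi_s$, and (9) follows. □

LEMMA 3.4. *Let $M$ have full support. If $f\in L_c(M)$ and $f'\in L_{c'}(M)$ are nonconstant, then $c=c'>0$.*

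PROOF. Taking $\Phi=\mu(f)$ in (7) shows that $c>0$. Let $P,P'$ be the two scores, centred. Applying (7) twice gives

$$\mathbf E\,D_fD_{f'}\Phi=\mathbf E(PP'\Phi)-c\,\mathbf E\{\Phi\operatorname{Cov}_\mu(f,f')\}.$$

Since $D_f$ and $D_{f'}$ commute, $c\ne c'$ would force $\operatorname{Cov}_\mu(f,f')=0$ for all $\mu$. Two-point measures then give $\{f(x)-f(x')\}\{f'(x)-f'(x')\}=0$ for all $x,x'$. This makes one of the functions constant. □

**3.2. *Linked Dirichlet laws.***

PROPOSITION 3.5. *Fix $\lambda$ and $c>0$, and suppose $\mathscr A_\lambda\subseteq L_c(M)$ and $\mathscr B_\lambda\subseteq L_c(N)$. Let $(a,b)$ have density proportional to $Z^{-c}$ with respect to $M\otimes N$. Then the distribution* (3) *satisfies* (6).

PROOF. We have $Z=a(e^{u_b})$, $\mu=a^{u_b}$ and $u_b\in\mathscr A_\lambda$. By (9), the conditional law of $\mu$ given $b$ is $M$. The other half is symmetric. □

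DEFINITION 3.6. Let $\alpha,\beta$ be measures with supports $\mathscr X,\mathscr Y$ and common finite mass $c$, and let $\Pi$ be any law for $\lambda$. The *linked Dirichlet law* $\mathscr{LD}(\alpha,\beta,\Pi)$ is obtained by drawing $\lambda$ from $\Pi$ and applying Proposition 3.5 with $M=\mathscr D(\alpha)$ and $N=\mathscr D(\beta)$.

This law is regular and strong hyper Markov. It is full whenever $\Pi$ has full support among continuous interactions. Indeed $(\lambda,a,b)$ then has full support, and (3) is a continuous map whose range includes all positive tables on finite grids.

## 4. Strong hyper Markov laws for two variables.

**4.1. *The characterization.***

THEOREM 4.1. *Consider a regular law on $\mathscr X\times\mathscr Y$ such that $M$ and $N$ have full support and $\Pr(\lambda\ne0)>0$. It is strong hyper Markov if and only if there is a constant $c>0$ such that, for almost every $\lambda$:*

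(i) $\mathscr A_\lambda\subseteq L_c(M)$ *and* $\mathscr B_\lambda\subseteq L_c(N)$;

(ii) *given $\lambda$, the pair $(a,b)$ has density proportional to $Z^{-c}$ with respect to $M\otimes N$.*

NOTE. The interaction need not be random. One fixed nonzero $\lambda$ is enough.

In the next three lemmas, $\lambda\ne0$ is fixed, (6) holds, and $M,N$ have full support. A *polynomial* is a function $\mu\mapsto\mu^{\otimes n}(k)$ with $k$ continuous on $\mathscr X^n$. The first lemma obtains some smoothness of $M$ from independence alone.

LEMMA 4.2. *$M$ has a polynomial score in some nonconstant direction $f\in\mathscr A_\lambda$.*

PROOF. See the Appendix. □

For fixed $b$, let $a=\mu^{-u_b}$ and $\nu=\mu Q_b$. We shall use the identity

$$D_f\{\Psi(\mu Q_b)\}=(D_{R_af}\Psi)(\nu).\tag{11}$$

When $\Psi(\nu)=\nu(g)$, both sides equal $\operatorname{Cov}_\theta\{f(X),g(Y)\}$. The chain rule extends this to test functions, and uniform approximation of $k$ extends it to polynomials.

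LEMMA 4.3. *Let $P$ be a score for $M$ in direction $f$. Then, for every $a\in\mathscr P(\mathscr X)$, the function $\nu\mapsto P(\nu R_a)$ is a score for $N$ in direction $R_af$. The same holds with the variables interchanged.*

PROOF. Centre $P$, and take test functions $\Phi,\Psi$ with $\mathbf E\Psi(\nu)=0$. Since $\mu\perp\!\!\!\perp b$, we may apply (7), given $b$, to $\mu\mapsto\Phi(\mu^{-u_b})\Psi(\mu Q_b)$. Using (4) and (11),

$$\mathbf E\{D_f\Phi(a)\,\Psi(\nu)\}+\mathbf E\{\Phi(a)\,D_{R_af}\Psi(\nu)\}=\mathbf E\{\Phi(a)\Psi(\nu)P(\nu R_a)\}.$$

Now use $\nu\perp\!\!\!\perp a$. The first term vanishes and, as $\Phi$ is arbitrary,

$$\int D_{R_af}\Psi\,dN=\int\Psi(\nu)P(\nu R_a)\,N(d\nu)$$

for almost every $a$. Both sides are continuous in $a$. The law of $a$ has full support, because given $b$ it is the image of $M$ under a homeomorphism. So the equation holds for every $a$. □

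LEMMA 4.4. *For some $c>0$, $\mathscr A_\lambda\subseteq L_c(M)$ and $\mathscr B_\lambda\subseteq L_c(N)$.*

PROOF. Take $f$ and its score $P$ from Lemma 4.2, and choose $x_1$ with $d=f(x_1)-f(x_0)\ne0$. Since $f\in\mathscr A_\lambda$, the function $\kappa=e^{\lambda(x_1,\cdot)}$ is nonconstant. For $a\propto\delta_{x_0}+\varepsilon\delta_{x_1}$, put $r_\varepsilon=\varepsilon\kappa/(1+\varepsilon\kappa)$. Then

$$R_af=f(x_0)+d\,r_\varepsilon,\qquad P(\nu R_a)=p(\nu(r_\varepsilon)),$$

where $p(s)=P((1-s)\delta_{x_0}+s\delta_{x_1})$ is an ordinary polynomial. Apply Lemma 4.3, discard constants, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\kappa\in L_c(N)$ with $c=p'(0)/d$. By Lemma 3.4, $c>0$.

Next let $g$ be any nonconstant element of $L_c(N)$, normalized so that $g(y_0)=0$. By Lemma 4.3, $Q_bg\in L_c(M)$ for every $b$. Choose $y_1$ with $g(y_1)\ne0$, let $y_2,\dots,y_k$ be arbitrary, and put $h_i=e^{\lambda(\cdot,y_i)}$. For $b\propto\delta_{y_0}+\sum_i\varepsilon_i\delta_{y_i}$,

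$$Q_bg=\frac{\sum_i\varepsilon_ig(y_i)h_i}{1+\sum_i\varepsilon_ih_i}.$$

Since $L_c(M)$ is closed, it contains the Taylor coefficients at $\varepsilon=0$. The coefficient of $\prod_i\varepsilon_i^{j_i}$ is a nonzero multiple of

$$\Big\{\sum_i j_i\,g(y_i)\Big\}\prod_i h_i^{j_i}.$$

For fixed $j_2,\dots,j_k$, it follows that $\prod_ih_i^{j_i}\in L_c(M)$ for all $j_1\ge J$, say. As $h_1$ is bounded away from zero, linear combinations of these powers of $h_1$ approximate $1$ uniformly. Hence $\prod_{i\ge2}h_i^{j_i}\in L_c(M)$, and therefore $\mathscr A_\lambda\subseteq L_c(M)$.

In particular $L_c(M)$ contains a nonconstant function, so the same argument gives $\mathscr B_\lambda\subseteq L_c(N)$. □

PROOF OF THEOREM 4.1. Sufficiency is Proposition 3.5. Conversely, Lemma 4.4 applies to almost every $\lambda\ne0$. Since $M$ does not depend on $\lambda$, Lemma 3.4 shows that $c$ does not either. For $\lambda=0$, (i) is trivial. Finally, (ii) follows from Proposition 3.5 and Lemma 2.2(ii). □

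**4.2. *Consequences.***

COROLLARY 4.5. *Let a law as in Theorem* 4.1 *be strong hyper Markov.*

(i) *Almost surely, $\theta_{Y|X}(\cdot\mid X)$ has a discrete distribution under $\theta$.*

(ii) *If each of the maps $x\mapsto\theta_{Y|X}(\cdot\mid x)$ and $y\mapsto\theta_{X|Y}(\cdot\mid y)$ is injective with positive probability, the law is linked Dirichlet.*

(iii) *If $\mathscr X$ is connected and $\rho$ is a fixed probability measure, then with probability one $\mu$ has no density with respect to $\rho$ that is bounded away from $0$ and $\infty$.*

PROOF. Given $\lambda$, the image of $\mu$ under $x\mapsto\lambda(x,\cdot)$ is a Dirichlet process and so is discrete. This proves (i). In (ii) we have $L_c(M)=C(\mathscr X)$ and $L_c(N)=C(\mathscr Y)$, so both margins are Dirichlet processes of mass $c$.

For (iii), fix $\lambda\ne0$ satisfying Theorem 4.1(i). The set of rows $\lambda(x,\cdot)$ is connected and has more than one point, so it contains infinitely many disjoint nonempty open sets. Let $U_i$ be their preimages. We can write $\mu(U_i)=\gamma_i/\gamma$, where the $\gamma_i$ are gamma variables with shapes $s_i=c\,m(U_i)\to0$. A density of the stated kind would make $\log\gamma_i-\log\rho(U_i)$ bounded in $i$. This has probability zero, because the density of $\log\gamma_i$ is at most $s_i^{s_i}e^{-s_i}/\Gamma(s_i)\to0$. □

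Thus a strong hyper Markov law on positive continuous densities over $[0,1]^2$, with marginal laws of full support, makes $X$ and $Y$ independent almost surely.

If the interaction is nonparametric, the assumption on the margins can be dropped.

PROPOSITION 4.6. *Let a regular law be strong hyper Markov, and let the support of the law of $\lambda$ contain all interactions of sufficiently small norm. Then either both margins are nonrandom or the law is linked Dirichlet.*

PROOF. Let $f,g$ be continuous and vanish at $x_0,y_0$, respectively. Choose interactions $\varepsilon f\otimes g+o(\varepsilon)$ for which (6) holds. Uniformly,

$$\nu(g)=b(g)+\varepsilon\mu(f)\operatorname{Var}_b(g)+o(\varepsilon),\qquad \Phi(\mu)=\Phi(a)+\varepsilon\nu(g)D_f\Phi(a)+o(\varepsilon).$$

Also $a-\mu$ and $b-\nu$ are $O(\varepsilon)$ in total variation. Computing $\operatorname{Cov}\{\Phi(\mu),\nu(g)\}$ from each expansion gives

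$$\mathbf E\{\operatorname{Var}_\nu(g)\}\operatorname{Cov}\{\Phi(\mu),\mu(f)\}=\operatorname{Var}\{\nu(g)\}\,\mathbf E\,D_f\Phi(\mu).$$

Fix a nonconstant $g$, so that the first factor is positive. If $\operatorname{Var}\{\nu(g)\}=0$, then $\mu$ is nonrandom. Otherwise $\mu$ is a Dirichlet process, whose base measure has full support by regularity. By symmetry, $\nu$ falls under the same case as $\mu$. In the second case, Theorem 4.1 and Lemma 3.4 apply. □

## 5. General decomposable graphs.

**5.1. *Triangles.*** A *double difference* of a function $f$ of two variables is a number $f(x,y)-f(x,y')-f(x',y)+f(x',y')$.

LEMMA 5.1. *Let $\psi$ map $U\times U'$ into a metric space. Suppose that, for each continuous $h$ with $|h|\le1$, all double differences of $h\circ\psi$ have absolute value less than $1$. Then $\psi$ depends on at most one of its arguments.*

PROOF. The unordered pairs $\{\psi(x,y),\psi(x',y')\}$ and $\{\psi(x,y'),\psi(x',y)\}$ must coincide, since otherwise some $h$ gives a double difference of at least $1$. Suppose a row $\psi(x,\cdot)$ is nonconstant. For each $y$, choose $y'$ with $\psi(x,y')\ne\psi(x,y)$. Then $\psi(x',y)=\psi(x,y)$ for every $x'$. □

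PROPOSITION 5.2. *If the complete graph on three vertices carries a full regular strong hyper Markov law, all three sample spaces are finite.*

PROOF. For $\{u,v,w\}=\{1,2,3\}$, apply Theorem 4.1 to the two variables $(X_u,X_v)$ and $X_w$. We obtain $c>0$ and a fixed space $L_{uv}$ of conjugate directions for the law of $\theta_{uv}$. Almost surely, $L_{uv}$ contains $h\circ\psi$ for all continuous $h$, where

$$\psi(x_u,x_v)=\theta_{w|uv}(\cdot\mid x_u,x_v).$$

Let $\lambda_{uv}$ be the interaction of $\theta_{uv}$. Tilting $\theta_{uv}$ by $f$ adds $\Delta f$ to it, so (10) gives

$$\Pr(\lambda_{uv}+\Delta f\in\Gamma)\le e^{2c\|f\|}\Pr(\lambda_{uv}\in\Gamma),\qquad f\in L_{uv}.\tag{12}$$

*Step* 1. We show that, for every pair $uv$ and every fixed $x_w$,

$$\Pr(X_u\text{ and }X_v\text{ are independent under }\theta\text{ given }X_w=x_w)=0.\tag{13}$$

Call $uv$ *active* if $\varphi$ has a nonzero double difference in $(x_u,x_v)$ for some value of $x_w$. Suppose that, with positive probability, $uw$ and $vw$ are both active. On that event $\psi$ depends on both arguments, so by Lemma 5.1 the space $L_{uv}$ contains an $f$ with $\Delta f\ne0$. The law of $\lambda_{uv}$ then has no atom, since (12), applied to all multiples of $f$, would produce uncountably many.

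The interaction of $X_u$ and $X_v$ given $X_w=x_w$ is $\lambda_{uv}$ plus a function of $\theta_{w|uv}$. These summands are independent by (2). So (13) holds for this pair, which is therefore almost surely active.

By fullness, with positive probability no variable is independent of the other two, and then at least two pairs are active. Hence some two specified pairs are both active with positive probability. The third is then almost surely active, so all three are active together with positive probability. The preceding argument now gives (13) for every pair.

*Step* 2. We use a compactness argument for admissible shifts that goes back to Sudakov (1959). Choose a compact $\Gamma\subset C(\mathscr X_1\times\mathscr X_2)$ with $\Pr(\lambda_{12}\notin\Gamma)<1/(1+e^{2c})$. Let $f\in L_{12}$ with $\|f\|\le1$. By (12), with positive probability both $\lambda_{12}$ and $\lambda_{12}+\Delta f$ lie in $\Gamma$. Thus all such $\Delta f$ lie in the compact set $\Gamma-\Gamma$ and are equicontinuous. The same holds for $L_{13}$.

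Consequently there is a nonrandom $\eta>0$ with the following property. For $f$ in the unit ball of $L_{12}$ or $L_{13}$, each double difference whose two values of $x_1$ are within $\eta$ has absolute value less than $1$.

*Step* 3. Suppose $\mathscr X_1$ is infinite. By compactness it has an open subset $U$ of diameter less than $\eta$ with at least two points. By Step 2 and Lemma 5.1, almost surely $\theta_{3|12}$ depends on at most one argument on $U\times\mathscr X_2$. By (13), at any fixed point of $U$, it almost surely depends on $x_2$. So it does not depend on $x_1\in U$. The same holds for $\theta_{2|13}$.

For $x,x'\in U$, the difference $\varphi(x,\cdot,\cdot)-\varphi(x',\cdot,\cdot)$ is therefore free of both $x_3$ and $x_2$. Hence, almost surely, $X_1$ is independent of $(X_2,X_3)$ given $X_1\in U$. This implies

$$\theta\{g(X_1)h(X_2)\}\,\theta\{g'(X_1)\}=\theta\{g'(X_1)h(X_2)\}\,\theta\{g(X_1)\}$$

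for all continuous $h$ and all continuous $g,g'$ vanishing outside $U$. These equations define a proper weakly closed set of distributions, which contradicts fullness. □

**5.2. *Existence.***

THEOREM 5.3. *A decomposable graph carries a full regular strong hyper Markov law if and only if $\mathscr X_v$ is finite for every vertex $v$ that lies in a triangle.*

PROOF. The marginal law on a triangle inherits regularity, fullness and (2). Necessity thus follows from Proposition 5.2.

Conversely, choose $c>0$ and probability measures $m_v$ of full support. Assign laws to the cliques as follows:

- to an isolated vertex $v$, the law $\mathscr D(cm_v)$;
- to a clique $\{u,v\}$, the law $\mathscr{LD}(cm_u,cm_v,\Pi_{uv})$, with $\Pi_{uv}$ of full support;
- to a larger clique $K$, which is a finite table, the Dirichlet law with parameter $c\bigotimes_{v\in K}m_v$.

These laws are full and regular, satisfy (2), and agree on intersections. The results quoted from DL give a strong hyper Markov law with these marginals. It is regular because its density is a product of clique densities divided by separator densities. □

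COROLLARY 5.4. *Let a full regular strong hyper Markov law on a tree satisfy the injectivity condition of Corollary* 4.5(ii) *on each edge. Then it is the hyper Markov combination of laws $\mathscr{LD}(\alpha_u,\alpha_v,\Pi_{uv})$, where all the $\alpha_v$ have the same mass.*

PROOF. Apply Corollary 4.5(ii) to each edge, and then Theorem 3.9 of DL. □

NOTE. DL observe that the support of a strong hyper Markov law is a strong meta Markov model. The converse fails. The regular distributions on a triangle form such a model, since a regular marginal combined with the conditional of another regular distribution is regular. If one sample space is infinite, no strong hyper Markov law on this model has the whole model as its support.

Regularity is used essentially, in particular through (5). We do not know whether the results extend to unbounded interactions on noncompact spaces.

## 6. Bayesian inference.

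**6.1. *Updating and comparison of models.*** For measures $\alpha,\beta$ of equal mass and any continuous $\varphi$, put

$$W(\varphi;\alpha,\beta)=\iint\{(a\otimes b)(e^\varphi)\}^{-\alpha(\mathscr X)}\,\mathscr D(\alpha)(da)\,\mathscr D(\beta)(db).$$

Given a sample $(x^i,y^i)_{i\le n}$, let $\alpha^*=\alpha+\sum_i\delta_{x^i}$ and $\beta^*=\beta+\sum_i\delta_{y^i}$, and define

$$\ell(\lambda)=\exp\Big\{\sum_i\lambda(x^i,y^i)\Big\}\,\frac{W(\lambda;\alpha^*,\beta^*)}{W(\lambda;\alpha,\beta)}.$$

PROPOSITION 6.1. *The prior $\mathscr{LD}(\alpha,\beta,\Pi)$ has posterior $\mathscr{LD}(\alpha^*,\beta^*,\Pi^*)$, where $d\Pi^*\propto\ell\,d\Pi$. Its Bayes factor against the independence law $\mathscr{LD}(\alpha,\beta,\delta_0)$ is $B=\int\ell\,d\Pi$.*

PROOF. The joint law of $(\lambda,a,b)$ and the data is

$$\frac{\Pi(d\lambda)}{W(\lambda;\alpha,\beta)}\,Z^{-c-n}\prod_i\{e^{\lambda(x^i,y^i)}a(dx^i)b(dy^i)\}\,\mathscr D(\alpha)(da)\,\mathscr D(\beta)(db).$$

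By Ferguson's (1973) updating rule, $\prod_ia(dx^i)\,\mathscr D(\alpha)(da)$ is the Pólya urn law of the $x^i$ times $\mathscr D(\alpha^*)(da)$. The same holds for $b$. Both assertions follow. □

By Proposition 5.6 of DL, a strong hyper Markov law has a Markov marginal data distribution. The Bayes factor of a forest against the empty graph is therefore the product of the factors $B$ over its edges. This is the form needed for exact summation over trees [Schwaller, Robin and Stumpf (2015)].

**6.2. *Large samples.*** Although the prior lives on discrete distributions, it learns the interaction of a continuous one.

PROPOSITION 6.2. *Let the data be sampled from any regular $\theta_0$, with interaction $\lambda_0$. Suppose $\Pi$ has compact support containing $\lambda_0$. Then, almost surely, $\Pi^*$ converges weakly to $\delta_{\lambda_0}$ and $n^{-1}\log B$ converges to the mutual information $I(\theta_0)$.*

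PROOF. Let $\mu_0,\nu_0$ be the true margins. By Lemma 2.2, there is $\varphi=\lambda+u+v$, with $u\in C(\mathscr X)$ and $v\in C(\mathscr Y)$, such that $\theta_\lambda=e^\varphi\mu_0\otimes\nu_0$ has these margins. By (9),

$$n^{-1}\log\ell(\lambda)=n^{-1}\sum_i\varphi(x^i,y^i)+n^{-1}\log W(\varphi;\alpha^*,\beta^*)+O(n^{-1}).$$

Write $H$ for Kullback–Leibler divergence. On a compact metric space, with $\alpha$ of full support, $\mathscr D(\alpha^*)$ almost surely satisfies a large deviation principle with rate $H(\mu_0\mid\cdot)$ [Ganesh and O'Connell (2000)]. By Varadhan's lemma, the second term tends to

$$\sup_{a,b}\{-\log(a\otimes b)(e^\varphi)-H(\mu_0\mid a)-H(\nu_0\mid b)\}.$$

Jensen's inequality under $\theta_\lambda$ shows that this is at most zero, and zero is attained at $(\mu_0,\nu_0)$. Hence

$$n^{-1}\log\ell(\lambda)\to\theta_0(\varphi)=I(\theta_0)-H(\theta_0\mid\theta_\lambda).$$

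The functions $n^{-1}\log\ell$ are uniformly Lipschitz, so almost surely the convergence is uniform on the support of $\Pi$. The limit has its unique maximum at $\lambda_0$, which gives both claims. □

## APPENDIX

**A. Existence of a polynomial score.** We prove Lemma 4.2. The use of an auxiliary inner product on a Banach space follows Lax (1954).

**A.1. *Two operators.*** Let $\mathscr H_n$ consist of the polynomials $\Phi(\mu)=\mu^{\otimes n}(k)$ with $k$ continuous and symmetric and $\mathbf E\Phi=0$. Polarization shows that $\Phi$ determines $k$, so $\mathscr H_n$ is a Banach space under $\|k\|$. Clearly $\mathscr H_n\subseteq\mathscr H_{n+1}$. Since $M$ has full support, $\langle\Phi,\Phi'\rangle=\mathbf E(\Phi\Phi')$ is an inner product on it. Make the same definitions for $N$.

Averaging over $b$ and over $a$, respectively, put

$$T\Psi(\mu)=\mathbf E_b\Psi(\mu Q_b),\qquad T^*\Phi(\nu)=\mathbf E_a\Phi(\nu R_a),\qquad S=TT^*.$$

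By (6), these operators preserve means, and

$$\langle\Phi,T\Psi\rangle=\mathbf E\{\Phi(\mu)\Psi(\nu)\}=\langle T^*\Phi,\Psi\rangle.$$

So $S$ maps $\mathscr H_n$ into itself, and is symmetric and nonnegative for the inner product.

On kernels, $T$ acts as $\mathbf E\,Q_b^{\otimes n}$. The maps $x\mapsto Q_b(x,\cdot)$ are continuous in total variation, uniformly in $b$. By the Arzelà–Ascoli theorem $T$ is compact, and hence so is $S$.

Write $\bar Q=\mathbf EQ_b$ and $\bar R=\mathbf ER_a$. Take expectations in (11), using $\mu\perp\!\!\!\perp b$ on the left and $\nu\perp\!\!\!\perp a$ on the right. This gives $\mathbf E\,D_fT\Psi=\mathbf E\,D_{\bar Rf}\Psi$. Combined with its mirror image, it yields

$$\mathbf E\,D_fS\Phi=\mathbf E\,D_{\bar Q\bar Rf}\Phi.\tag{14}$$

**A.2. *A linear eigenfunction.*** Choose $y$ such that $h=\lambda(\cdot,y)$ is nonconstant. Since $a$ has full support,

$$R_ah(y)=a^h(h)>a(h)=R_ah(y_0).$$

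So $\bar Rh$ is nonconstant. Let $\Phi$ be proportional to $\mu(h)-m(h)$, with $\langle\Phi,\Phi\rangle=1$. Then $s=\langle S\Phi,\Phi\rangle$ is a positive multiple of $\operatorname{Var}\{\nu(\bar Rh)\}$, so $s>0$.

Repeated use of the Cauchy–Schwarz inequality gives $\langle S^j\Phi,\Phi\rangle\ge s^j$ whenever $j$ is a power of $2$. Thus $S$ has positive spectral radius on $\mathscr H_1$. Being compact, it has a nonzero eigenvalue $\sigma$, which is positive because $S$ is symmetric and nonnegative. We obtain a nonconstant $f\in C(\mathscr X)$ with

$$\bar Q\bar Rf=\sigma f.\tag{15}$$

As $f$ is in the range of $\bar Q$, it belongs to $\mathscr A_\lambda$.

**A.3. *Bounded degree.*** Let $\mathscr E_n$ be the eigenspace of $S$ in $\mathscr H_n$ for the eigenvalue $\sigma$. For $\Phi\in\mathscr H_n$ with kernel $k$, put

$$|\Phi|_n=\sup\big|\{(\rho_1-\rho_1')\otimes\cdots\otimes(\rho_n-\rho_n')\}(k)\big|,$$

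the supremum being over probability measures. By (5), $Q_b$ and $R_a$ each turn a difference of probability measures into $\tau$ times another such difference. Hence $|S\Phi|_n\le\tau^{2n}|\Phi|_n$.

If $\tau^{2n}<\sigma$ and $\Phi\in\mathscr E_n$, then $|\Phi|_n=0$. Expanding $(\mu-\delta_{x_0})^{\otimes n}(k)=0$ shows that $\Phi\in\mathscr H_{n-1}$. So $\mathscr E_n$ is the same space $\mathscr E$ for all large $n$.

**A.4. *The score.*** Let $n$ be large. The functional $\Lambda(\Phi)=\mathbf E\,D_f\Phi$ is bounded on $\mathscr H_n$, and (14) and (15) give $\Lambda\circ S=\sigma\Lambda$.

By the Riesz–Schauder theorem, the bounded functionals with this property form a space of the same finite dimension as $\mathscr E$. By symmetry of $S$, the map $P\mapsto\langle P,\cdot\rangle$ sends $\mathscr E$ into that space. It is injective, and therefore onto. Hence $\Lambda=\langle P,\cdot\rangle$ on $\mathscr H_n$ for some $P\in\mathscr E$.

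This $P$ is determined by the restriction of $\Lambda$ to $\mathscr E$, so it does not depend on $n$. Thus (7) holds for all polynomials, and hence for all test functions. □

## REFERENCES

ASCI, C., NAPPO, G. and PICCIONI, M. (2006). The hyper-Dirichlet process and its discrete approximations: The butterfly model. *J. Multivariate Anal.* **97** 895–924.

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

BYRNE, S. and DAWID, A. P. (2014). Retrospective–prospective symmetry in the likelihood and Bayesian analysis of case-control studies. *Biometrika* **101** 189–204.

DANIELEWSKA, I., KOŁODZIEJEK, B., WESOŁOWSKI, J. and ZENG, X. (2023). Graphical negative multinomial and multinomial models with Dirichlet-type priors. arXiv:2301.06058.

DAWID, A. P. and LAURITZEN, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21** 1272–1317.

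DIACONIS, P. and YLVISAKER, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* **7** 269–281.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

FRANKLIN, J. and LORENZ, J. (1989). On the scaling of multidimensional matrices. *Linear Algebra Appl.* **114/115** 717–735.

GANESH, A. J. and O'CONNELL, N. (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli* **6** 1021–1034.

GEIGER, D. and HECKERMAN, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. *Ann. Statist.* **25** 1344–1369.

HANDA, K. (2002). Quasi-invariance and reversibility in the Fleming–Viot process. *Probab. Theory Related Fields* **122** 545–566.

HEINZ, D. (2009). Building hyper Dirichlet processes for graphical models. *Electron. J. Stat.* **3** 290–315.

LAX, P. D. (1954). Symmetrizable linear transformations. *Comm. Pure Appl. Math.* **7** 633–647.

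MASSAM, H., LIU, J. and DOBRA, A. (2009). A conjugate prior for discrete hierarchical log-linear models. *Ann. Statist.* **37** 3431–3467.

MASSAM, H. and WESOŁOWSKI, J. (2016). A new prior for discrete DAG models with a restricted set of directions. *Ann. Statist.* **44** 1010–1037.

OSIUS, G. (2004). The association between two random elements: A complete characterization and odds ratio models. *Metrika* **60** 261–277.

RUSAKOV, D. and GEIGER, D. (2001). On parameter priors for discrete DAG models. In *Proc. Eighth International Workshop on Artificial Intelligence and Statistics*.

SCHWALLER, L., ROBIN, S. and STUMPF, M. (2015). A closed-form approach to Bayesian inference in tree-structured graphical models. arXiv:1504.02723.

SUDAKOV, V. N. (1959). Linear sets with quasi-invariant measure. *Dokl. Akad. Nauk SSSR* **127** 524–525.

TSILEVICH, N., VERSHIK, A. and YOR, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* **185** 274–296.
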